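\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,caption}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newcommand{\xhdr}[1]{\vspace{1mm}\noindent{\bf #1}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\prof}{\textnormal{\textsf{profit}}}
\newcommand{\val}{\textnormal{\textsf{val}}}
\newcommand{\boxm}{\textnormal{\textsc{Box-Mech}}}
\newcommand{\hier}{\textnormal{\textsc{Hier-Mech}}}
\newcommand{\dn}[1]{\lfloor #1\rfloor}
\newcommand{\up}[1]{\lceil #1\rceil}

\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Profit Maximization in Bilateral Trade\\ against a Smooth Adversary with Unknown Base Measure}
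\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A broker repeatedly intermediates between a seller and a buyer, and wants to earn as much as the best truthful mechanism in hindsight. Di Gregorio, D\"utting, Fusco and Schwiegelshohn (2026) achieve regret $O(\sigma^{-1}\sqrt T\log T)$, in exponential time, when the valuations are independent across rounds and $\sigma$-smooth with respect to the Lebesgue measure.

We give a polynomial-time algorithm with regret $O(\sqrt{T/\sigma}\,\log^{3/2}T)$ against adaptive adversaries that are $\sigma$-smooth with respect to an \emph{arbitrary and unknown} measure. In this model the bound is optimal in both $T$ and $\sigma$, up to the logarithmic factor. The algorithm receives only the horizon as input. It is also near-optimal under generalized smoothness, pays a constant per corrupted round, and has $\tilde O(\sqrt T)$ regret on random-order inputs. The results extend to the joint ads problem.

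For a general base measure, the profit functions admit no finite net, even in $L^1$. We replace nets by a moving approximation of the optimal mechanism, which is anchored at past valuations and can be tiled by few boxes in space and time.
\end{abstract}

\section{Introduction}

A seller owns an item, a buyer would like to have it, and each knows only their own valuation \citep{MS83}. A broker decides from their bids whether the item changes hands, what the buyer pays and what the seller receives, and keeps the difference. We consider the repeated version of this problem, in which the broker meets a new pair of agents in each of $T$ rounds. The broker competes with the most profitable mechanism that is dominant-strategy incentive compatible (DSIC) and individually rational (IR).

Some assumption on the valuations is needed, because arbitrary sequences force linear regret \citep{DDFS25}. Two assumptions are known to allow regret $\tilde O(\sqrt T)$. The first is that valuations are i.i.d.\ from an arbitrary unknown distribution \citep{DDFS25}. The second is that they are independent, with distributions that may change over time but have Lebesgue density at most $1/\sigma$. In the second case, the algorithm \hier{} of \citet[Theorem 1]{DDFS26} has regret $O(\sigma^{-1}\sqrt T\log T)$ and running time exponential in $\sqrt T$.

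Neither assumption implies the other, and simple markets violate both. Suppose that weekday and weekend traders come from two different populations, and that valuations cluster at price points which the broker does not know. This market is not stationary and has no density. It is, however, $\frac12$-smooth with respect to the average of the two populations. We ask whether smoothness with respect to \emph{some} measure, about which the broker knows nothing, is enough for learning.

\subsection{Our Result}

We design an algorithm, \boxm{}, that runs in time polynomial in $T$ and has regret
\[
O\big(\sqrt{T/\sigma}\,\log^{3/2}T\big)
\]
against every adaptive adversary that is $\sigma$-smooth with respect to some probability measure $\mu$ (Theorem~\ref{thm:main}). It knows neither $\mu$ nor $\sigma$. The measure may have atoms or be supported on a curve, and the benchmark is the best mechanism for the realized valuations. To our knowledge, no sublinear bound was known in this model. We also prove a lower bound of $\Omega(\min\{T,\sqrt{T/\sigma}\})$ (Theorem~\ref{thm:lower}), which determines the minimax regret in both parameters up to $\log^{3/2}T$.

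The model contains the two earlier ones. For $\sigma=1$ it is the i.i.d.\ setting. For Lebesgue $\mu$ it includes the setting of \citet{DDFS26}, where we improve $1/\sigma$ to $1/\sqrt\sigma$, allow adaptivity, and obtain the polynomial running time that they ask for. We pay an extra factor $\sqrt{\log T}$, so in their setting their bound remains the smaller one when $\sigma\gg1/\log T$. If running time is not a concern, running \textsc{Hedge} over the two algorithms gives the better of the two bounds at an additive cost of $O(\sqrt T)$. Our lower bound uses that $\mu$ is unknown, and we do not claim that $1/\sqrt\sigma$ is optimal for a known base measure.

Both theorems hold under generalized smoothness, where an event of $\mu$-measure $x$ has conditional probability at most $\rho(x)$. For every concave nondecreasing $\rho$ with $\rho(1/2)=1$, the minimax regret is
\[
\tilde\Theta\Big(\min_{m\in\mathbb N}\big\{m+T\rho(1/m)\big\}\Big),
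\]
and \boxm{} attains it without knowing $\rho$. The same algorithm loses only $O(C)$ more if $C$ rounds are corrupted, and has regret $O(\sqrt T\log^{3/2}T)$ when arbitrary valuations arrive in random order (Corollary~\ref{cor:random}). It thus covers all three intermediate models proposed by \citet{DDFS25}: smoothness, corruption and random order. Finally, we obtain the same upper and lower bounds for joint ads (Corollary~\ref{cor:ads}).

\subsection{Technical Challenges}

\xhdr{There is No Net.} \hier{} chains over mechanisms on uniform grids, which form $L^1$-nets under the Lebesgue measure. This has no analogue for general $\mu$. If $\mu$ is uniform on a segment parallel to the diagonal, a mechanism can trade on any closed subset of the segment and earn the same positive amount from each trade. The profit functions are then not totally bounded in $L^1(\mu)$, and uniform convergence fails even for i.i.d.\ data \citep[Example 3]{DDFS25}.

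\xhdr{Approximating Only the Rents.} Profit is the gain from trade minus the rents, that is, the utilities left to the agents. The obstruction above comes from the gain from trade, so we approximate only the rents. We build a chain of mechanisms that trade \emph{more} than the benchmark, and cut it at its most profitable level. Up to that level, the gain from trade lost by refining is at most the rent saved, so it is small too. The idea that only profitable mechanisms need to be chained comes from the i.i.d.\ analysis of \citet{DDFS25}. Our version holds for each individual sequence.

\xhdr{Grids that Move.} Rents are well approximated on a grid of quantiles of $\mu$. The learner cannot estimate these quantiles, since the adversary can hide most of $\mu$ until late in the game. We use instead the \emph{first valuation observed} in each quantile cell. The resulting grid changes over time, and so does the approximating mechanism. We show that the difference between levels $h-1$ and $h$ of the chain can still be tiled by $O(2^h)$ rectangles over the whole horizon, each present during an interval of rounds. This is the same order as for a static grid.

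\xhdr{Learning the Tiles.} The learner does not know the cells, and so does not know which valuations are grid points. But each tile is described by six indices, so there are only polynomially many candidates. We keep weights on all of them and enforce incentive compatibility through linear constraints. The regret against a tiling is a sum of one second-order term per tile, and each level of the chain contributes $\tilde O(\sqrt{T/\sigma})$.

\subsection{Additional Related Work}

\xhdr{Repeated Bilateral Trade.} Regret minimization for bilateral trade was introduced by \citet{CCCFL24}, with gain from trade as the objective; \citet{LCM26} study that objective in perturbed markets. For profit, \citet{BDFL26} and \citet{CLM26} obtain $\tilde O(T^{2/3})$ regret with posted prices. Their benchmark is the best pair of prices, whereas ours is the best DSIC and IR mechanism. The joint ads problem is due to \citet{ABDF24}, and its reduction to bilateral trade to \citet{DDFS26}.

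\xhdr{Smoothed Online Learning.} Most early positive results assume a known base measure \citep{RST11,HRS24,BDGR22}. Unknown base measures are treated by \citet{BRS24} in the well-specified case, and by \citet{Bla25}, who obtains the rate $\tilde\Theta(\sqrt{dT/\sigma})$ for VC dimension $d$. \citet{CY26} consider regression, and \citet{VBRS26} give oracle-efficient algorithms. We take the notion of generalized smoothness from \citet{BSR26}. The rates in these works depend on complexity measures such as the VC or fat-shattering dimension, and the latter is infinite for our class \citep[Appendix A]{DDFS26}. For the random-order model in general, see \citet{BCCFLR25}.

\xhdr{Chaining and Second-Order Bounds.} Algorithmic chaining was developed by \citet{GG15} and \citet{CGGG17}. In our work the hierarchy appears only in the analysis. Our weight update combines known ingredients: the \textsc{Prod} rule \citep{CMS07}, an entropy regularizer with one learning rate per coordinate \citep{BDHN17,CLW21}, entropic projection onto a polytope \citep{KWK10}, and experts that are active only in some rounds \citep{FSSW97}.

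\section{Model and Preliminaries}
\label{sec:model}

\xhdr{Mechanisms.} The seller's valuation $s$ and the buyer's valuation $b$ lie in $[0,1]$. A region $A\subseteq[0,1]^2$ is \emph{monotone} if $(s,b)\in A$, $s'\le s$ and $b'\ge b$ imply $(s',b')\in A$. The mechanism with allocation region $A$ trades when $(s,b)\in A$. It then pays $p$ to the seller and charges $q$ to the buyer, where
\[
p=\sup\{x:(x,b)\in A\},\qquad q=\inf\{y:(s,y)\in A\}.
\]
Its profit is $q-p$ if there is a trade and $0$ otherwise. These are the deterministic DSIC and IR mechanisms that make no payments without trade \citep{Mye81,DDFS25}, and we write $\cM$ for this class. Since valuations may have atoms, we allow ties to be broken either way, so $A$ need not be closed.

\xhdr{Repeated Bilateral Trade.} Let $T\ge2$, and let $\cF_{t-1}$ be the full history before round $t$. In round $t$ the learner picks $M^t\in\cM$ and the adversary picks $v^t=(s_t,b_t)$, independently of each other given $\cF_{t-1}$. The learner earns the profit $\prof_t(M^t)$ of $M^t$ at $v^t$, and observes $v^t$.

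\xhdr{Smooth Adversaries.} A \emph{tolerance function} is a concave nondecreasing $\rho:[0,1]\to[0,1]$ with $\rho(1)=1$. By concavity, $\rho(x)/x$ is nonincreasing and $\rho(x)\ge x$.

\begin{definition}[Smooth Adversary]
\label{def:smooth}
An adversary is $\rho$-smooth if there is a probability measure $\mu$ on $[0,1]^2$, called the base measure, such that in each round it draws a pair $\tilde v^t=(\tilde s_t,\tilde b_t)$ satisfying
\begin{equation}
\label{eq:smooth}
\P(\tilde v^t\in S\mid\cF_{t-1})\le\rho(\mu(S))\qquad\text{for all Borel sets }S,
\end{equation}
and plays $v^t=\tilde v^t$. It is $\sigma$-smooth, for $\sigma\in(0,1]$, if $\rho(x)=\min\{1,x/\sigma\}$. An adversary with $C$ corruptions may, in at most $C$ rounds, look at $\tilde v^t$ and play an arbitrary $v^t$ instead. The other rounds are called clean, and $G$ denotes the set of clean rounds.
\end{definition}

Our upper bounds use \eqref{eq:smooth} only for strips $I\times[0,1]$ and $[0,1]\times I$ with $I$ an interval. They therefore place no restriction on how the two valuations are correlated.

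\xhdr{Regret.} We measure performance by
\[
R_T=\E\Big[\max_{M\in\cM}\sum_{t=1}^T\prof_t(M)-\sum_{t=1}^T\prof_t(M^t)\Big].
\]
This is at least the regret of \citet{DDFS26}, who maximize outside the expectation. Our bounds are stated in terms of
\[
\Lambda_\rho(T)=\min_{m\in\{1,2,\dots\}}\big\{m+T\rho(1/m)\big\}.
\]
In the $\sigma$-smooth case, $\min\{T,2\sqrt{T/\sigma}\}\le\Lambda_\rho(T)\le3\sqrt{T/\sigma}$.

The maximum in $R_T$ is attained by a region inside the triangle $U=\{(s,b):s\le b\}$. Indeed, replace any $A$ by the smallest monotone region that contains the realized valuations in $A\cap U$. This drops only trades with negative profit and does not lower the profit of the others, and only finitely many regions arise in this way.

\xhdr{Profit is Linear.} A \emph{no-trade region} is the complement $N$ of a monotone region in $[0,1]^2$. We write $M(N)$ for the mechanism with allocation region $U\setminus N$. For a function $a$ on the square and a round with $s_t\le b_t$, let
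\[
\gamma_t(a)=(b_t-s_t)\,a(s_t,b_t),\qquad r_t(a)=\int_{s_t}^{b_t}a(s_t,y)\,dy+\int_{s_t}^{b_t}a(x,b_t)\,dx .
\]
If $s_t>b_t$, set $\gamma_t=r_t=0$. Let $g_t=r_t-\gamma_t$, and identify sets with their indicator functions. Thus $\gamma_t(S)\in[0,1]$ is the gain from trade lost by blocking trade on $S$, and $r_t(S)\in[0,2]$ is the rent saved. The next lemma is a form of Myerson's payment identity.

\begin{lemma}
\label{lem:linear}
For every no-trade region $N$, we have $\prof_t(M(N))=g_t(N)-(b_t-s_t)_+$.
\end{lemma}
\begin{proof}
If $v^t\notin U$, both sides vanish. If $v^t\in U\cap N$, both segments of integration lie in $N$. Then $g_t(N)=b_t-s_t$, and both sides vanish again. If $v^t\in U\setminus N$, then $\gamma_t(N)=0$ and $r_t(N)=(q-s_t)+(b_t-p)$, so the right-hand side equals $q-p$.
\end{proof}

\section{The Anchored Grid Mechanisms}
\label{sec:grids}

This section constructs the moving approximations of a no-trade region. They depend on $\mu$ and are used only in the analysis. We work in a period of $\tau\le T$ consecutive rounds, which we number $1,\dots,\tau$, and $G$ refers to the clean rounds of this period. The main theorem needs only $\tau=T$.

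\xhdr{Cells and Anchors.} Let $\mu_s$ be the seller's marginal of $\mu$, and let $c(\alpha)=\min\{z:\mu_s([0,z])\ge\alpha\}$. The \emph{cut points} of level $h\ge0$ are the quantiles $c(j2^{-h})$ for $0<j<2^h$. They partition $[0,1]$ into fewer than $2^{h+1}$ \emph{cells}: a \emph{point cell} for each distinct cut point, and an \emph{open cell} for each connected component of the remainder. Since $\mu_s([0,c(\alpha)))\le\alpha\le\mu_s([0,c(\alpha)])$, an open cell has $\mu_s$-measure at most $2^{-h}$. An open cell of level $h-1$ contains at most one cut point of level $h$, so every cell of level $h-1$ is a union of at most three cells of level $h$.

A cell is \emph{occupied} at time $t$ if it contains $s_u$ for some clean round $u<t$. The earliest such valuation is its \emph{anchor}.

\begin{definition}[Anchored Grids]
The seller's grid $X_t^h$ consists of the multiples of $2^{-h}$ in $[0,1]$ and the anchors of the level-$h$ cells occupied at time $t$. The buyer's grid $Y_t^h$ is defined in the same way, from the buyer's marginal and valuations.
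\end{definition}

\begin{claim}
\label{cl:refine}
For $h\ge1$ we have $X_t^{h-1}\subseteq X_t^h$, and at most $7$ points of $X_t^h$ lie strictly between two consecutive points of $X_t^{h-1}$. The same holds for the buyer's grids.
\end{claim}
\begin{proof}
The first valuation to fall in a cell is also the first to fall in its subcell, which gives the inclusion. Let $x<x'$ be consecutive in $X_t^{h-1}$. At most one multiple of $2^{-h}$ lies in $(x,x')$. A level-$h$ anchor in $(x,x')$ belongs to an occupied cell of level $h-1$, whose own anchor is outside $(x,x')$. That cell is an interval, so it contains $x$ or $x'$. There are at most two such cells, and each contains at most three anchors of level $h$.
\end{proof}

Write $\dn{s}_t^h$ for the largest point of $X_t^h$ that is at most $s$, and $\up{b}_t^h$ for the smallest point of $Y_t^h$ that is at least $b$. Both roundings favor trade.

\begin{definition}[Moving Approximations]
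For a no-trade region $N$ and $h\ge0$, let
\[
N_t^h=\big\{(s,b):(\dn{s}_t^h,\up{b}_t^h)\in N\big\},
\]
and let $N_t^{-1}=\emptyset$.
\end{definition}

These are no-trade regions, and $N_t^{-1}\subseteq N_t^0\subseteq N_t^1\subseteq\dots\subseteq N$. We first show that they save almost as much rent as $N$ does, for all $N$ at once.

\begin{lemma}[Rent Approximation]
\label{lem:rent}
Suppose that the adversary is $\rho$-smooth, possibly with corruptions. For each $h\ge0$ there is a random variable $E_h$ with $\E[E_h]\le2^{h+3}+10\,\tau\rho(2^{-h})$ such that
\[
\sum_{t\in G}r_t(N\setminus N_t^h)\le E_h\qquad\text{for every no-trade region }N.
\]
For $h=-1$ the displayed inequality holds with $E_{-1}=2\tau$.
\end{lemma}
\begin{proof}
The last statement follows from $r_t\le2$. Fix $h\ge0$ and omit it from the roundings. We start by bounding how often rounding moves the seller across a threshold. Let $Z\subseteq[0,1]$ be nonempty and upward closed, and call a clean round $t$ a \emph{crossing} if $s_t\in Z$ and $\dn{s_t}_t\notin Z$. Let $I_0$ be the leftmost cell that meets $Z$. All cells to its right are contained in $Z$.

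In at most $2^{h+1}$ clean rounds does $s_t$ fall in an unoccupied cell. Consider a crossing in which the cell $I$ of $s_t$ is occupied. Then $I$ is open, since otherwise $\dn{s_t}_t=s_t$. Moreover, either $I=I_0$ or $I$ is the first occupied cell to the right of $I_0$. Indeed, an occupied cell strictly between $I_0$ and $I$ would provide a grid point in $Z$ below $s_t$.

Let $Q_t(I_0)$ be the union of the open cells among these two candidates at time $t$, and let $S(I_0)$ count the rounds $t\le\tau$ with $\tilde s_t\in Q_t(I_0)$. We have shown that every $Z$ has at most
\[
L_s=2^{h+1}+\max_{I_0}S(I_0)
\]
crossings. For a fixed cell $I_0$, the set $Q_t(I_0)$ is determined by $\cF_{t-1}$, so $\tilde s_t$ falls in it with conditional probability at most $2\rho(2^{-h})$. Hence
\[
\E\big[e^{S(I_0)}\big]\le\big(1+2(e-1)\rho(2^{-h})\big)^\tau\le e^{4\tau\rho(2^{-h})}.
\]
By Jensen's inequality, $\E[\max_{I_0}S(I_0)]\le\ln\sum_{I_0}\E[e^{S(I_0)}]$. Therefore $\E[L_s]\le2^{h+2}+4\tau\rho(2^{-h})$.

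Now fix $N$ and consider the first integral in $r_t(N\setminus N_t^h)$. If $(s_t,y)\in N\setminus N_t^h$, then one of the following holds:
\begin{enumerate}
\item[(i)] $(\dn{s_t}_t,y)\in N$ and $(\dn{s_t}_t,\up{y}_t)\notin N$;
\item[(ii)] $(s_t,y)\in N$ and $(\dn{s_t}_t,y)\notin N$.
\end{enumerate}
In case (i), let $\bar y=\sup\{y':(\dn{s_t}_t,y')\in N\}$. Then $y\le\bar y\le\up{y}_t\le y+2^{-h}$, so these $y$ contribute at most $2^{-h}$ per round. In case (ii), round $t$ is a crossing for $Z=\{s:(s,y)\in N\}$. For each $y$ this happens in at most $L_s$ clean rounds. Exchanging the sum over $t$ with the integral over $y$, we find that the first integrals sum to at most $\tau2^{-h}+L_s$.

By symmetry, the second integrals sum to at most $\tau2^{-h}+L_b$, where $L_b$ satisfies the same bound in expectation. Take $E_h=L_s+L_b+2\tau2^{-h}$ and use $2^{-h}\le\rho(2^{-h})$.
\end{proof}

\xhdr{Boxes.} We next describe the approximations with objects that the learner can list in advance. Let $n$ be the smallest power of two with $n\ge T$. A \emph{label} is a multiple of $1/n$ in $[0,1]$, one of the numbers $-1$ and $2$, or a symbol that stands for the seller's or the buyer's valuation in one of the $T$ rounds.

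\begin{definition}[Boxes and Schedules]
A box $B$ consists of four labels $x,x',y,y'$ and an interval of rounds during which it is alive. This interval must start after all rounds that the labels refer to. The rectangle of $B$ is $R_B=\big([x,x')\times(y,y']\big)\cap[0,1]^2$. We set $g_t(B)=g_t(R_B)$ while $B$ is alive, and $g_t(B)=0$ otherwise.

Given the valuations, a set of boxes is a schedule if, in every round, the rectangles of its living boxes are disjoint and their union is a no-trade region, possibly empty.
\end{definition}

There are $O(T^6)$ boxes. Their list depends only on $T$, and the learner knows $R_B$ by the time $B$ is alive.

\begin{lemma}[Tiling a Layer]
\label{lem:tiling}
Let $1\le2^h\le n$. For every realization and every no-trade region $N$, there is a set $\cB_h$ of at most $\beta_h=164\cdot2^h$ boxes with the following properties. The boxes have nonempty rectangles and are alive only within the period. In every round $t$ of the period, the rectangles of the living boxes partition $N_t^h\setminus N_t^{h-1}$.
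\end{lemma}
\begin{proof}
At level $0$ the grids have at most three points and change at most once, after the first clean round. The set $N_t^0$ is a disjoint union of at most three rectangles, one for each point of $X_t^0$, so six boxes suffice.

Let $h\ge1$. For the moment, consider any grids $X^{h-1}\subseteq X^h$ and $Y^{h-1}\subseteq Y^h$ that contain $0$ and $1$ and satisfy the conclusion of Claim~\ref{cl:refine}. We call the level sets of $\dn{\cdot}^{h-1}$ \emph{coarse columns}, and those of $\dn{\cdot}^h$ \emph{fine columns}. A coarse column is a union of at most $8$ fine columns. For $j\in\{h-1,h\}$, define the height
\[
f^j(s)=\max\big(\{-1\}\cup\{y\in Y^j:(\dn{s}^j,y)\in N\}\big).
\]
Then $N^j=\{(s,b)\in[0,1]^2:b\le f^j(s)\}$. Both heights are nondecreasing, and $f^{h-1}\le f^h$.

Let $F=(f^{h-1},f^h)$. Each level set of $F$ is a union of consecutive fine columns, so it has the form $[x,x')\cap[0,1]$ with $x\in X^h$ and $x'\in X^h\cup\{2\}$. A \emph{tile} is a level set $J$ together with its value $(y,y')$. The rectangles $J\times(y,y']$ of the tiles, intersected with the square, partition $N^h\setminus N^{h-1}$.

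\begin{claim}
\label{cl:local}
The function $F$ takes at most $2$ values on each level set of $f^h$, and at most $16$ values on each level set of $f^{h-1}$.
\end{claim}
\begin{proof}[Proof of Claim~\ref{cl:local}]
For $x\in X^{h-1}$, both roundings fix $x$, and therefore
\begin{equation}
\label{eq:heights}
f^{h-1}(x)=\max\{y\in Y^{h-1}\cup\{-1\}:y\le f^h(x)\}.
\end{equation}
Let $J$ be a level set of $f^h$; it is an interval. If $s\in J$ is not in the first coarse column that meets $J$, then $x=\dn{s}^{h-1}$ lies in $J$. In that case \eqref{eq:heights} determines $f^{h-1}(s)=f^{h-1}(x)$. The first column accounts for at most one more value.

Let $J$ be the level set on which $f^{h-1}=y$. It is a union of coarse columns; let $x$ be the left endpoint of the last one. On that column $F$ takes at most $8$ values. For $s\in J$ with $s<x$ we have $y\le f^h(s)\le f^h(x)$, and by \eqref{eq:heights} no point of $Y^{h-1}$ lies in $(y,f^h(x)]$. By Claim~\ref{cl:refine}, this leaves at most $8$ possible values of $f^h(s)$.
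\end{proof}

We now let the grids evolve and count the tiles that are created. At time $1$ there are at most $2^h+1$ tiles. Between two rounds, we update first both seller grids and then both buyer grids. The conclusion of Claim~\ref{cl:refine} holds after each of these steps. A step inserts at most one point, and does nothing unless a level-$h$ cell has just become occupied. So there are at most $2^{h+1}$ nontrivial steps of each kind.

Suppose that the new $F$ takes $k$ values on the set where a step has changed $F$. Then the step creates at most $3k$ tiles. To see this, take a new level set that avoids the changed set, and whose neighboring level sets avoid it too. The old $F$ had the same value on this set and different values on its neighbors, so it was already a tile.

A seller step that inserts $x$ changes $F$ only in the old coarse column containing $x$. This column now consists of at most $9$ fine columns, so $k\le9$. A buyer step that inserts $y$ changes $F$ only where one of the new heights equals $y$, so $k\le18$ by Claim~\ref{cl:local}. The initial tiles and the creations thus number at most
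\[
2^h+1+3\,(9+18)\,2^{h+1}\le164\cdot2^h .
\]
For each tile with a nonempty rectangle, form one box for each maximal interval of rounds in which the tile is present. In the first round of this interval, its coordinates are grid points, $-1$ or $2$. They are therefore values of labels that refer only to earlier rounds.
\end{proof}

\section{Box Mechanism}
\label{sec:alg}

We now describe \boxm{}. We show that it competes with every schedule, and then that some schedule competes with the best mechanism.

\xhdr{Experts and Constraints.} An \emph{expert} is a pair $i=(B_i,\eta_i)$ of a box and a learning rate $\eta_i\in\{\frac14,\frac18,\dots,\frac1{4n}\}$. Let $D=O(T^6\log T)$ be the number of experts, and let $\lambda=\ln(4nD)=O(\log T)$. The reward of expert $i$ in round $t$ is $g_{t,i}=g_t(B_i)\in[-1,2]$. A vector $w\in[0,1]^D$ defines the function
\[
a_t^w=\sum_{i:\ B_i\text{ alive at }t}w_i\,\mathbf 1_{R_{B_i}},\qquad\text{which satisfies}\qquad g_t(a_t^w)=\sum_iw_i\,g_{t,i}.
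\]
We read $a_t^w(s,b)$ as the probability of blocking trade at $(s,b)$. Let $\cK_t$ be the set of $w\in[0,1]^D$ such that, for every $u\le t$, the function $a_u^w$ has values in $[0,1]$, is nondecreasing in $s$, and is nonincreasing in $b$. The set $\cK_t$ is a polytope that contains $0$ and is known before round $t$, and $\cK_{t+1}\subseteq\cK_t$.

\xhdr{The algorithm: \boxm{}.} Each expert has a multiplicative weight $W_{t,i}$. The algorithm projects these weights onto $\cK_t$ by maximizing the concave function
\[
\Psi_t(w)=\sum_i\frac{w_i}{\eta_i}\Big(1+\ln\frac{W_{t,i}}{w_i}\Big),
\]
in which terms with $w_i=0$ are zero. It then thresholds the blocking probability at a random level. By the constraints, the result is a no-trade region, so every mechanism played is DSIC and IR.\footnote{In the Lebesgue setting of \citet{DDFS26}, one may replace $\{a_t\le\xi_t\}$ by its closure. This changes the region only on finitely many axis-parallel lines, which $v^t$ avoids almost surely. The guarantee thus also holds under their convention that regions are closed.}

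\begin{algorithm}[h]
\caption*{\boxm{}}
\begin{algorithmic}
\State \textbf{Input:} the horizon $T$
\State Set $W_{1,i}=\eta_i/D$ for every expert $i$
\For{$t=1,\dots,T$}
\State Compute $w^t=\arg\max_{w\in\cK_t}\Psi_t(w)$, and let $a_t=a_t^{w^t}$
\State Draw $\xi_t$ uniformly from $[0,1]$ and play $M^t=M(\{a_t>\xi_t\})$
\State Observe $v^t$ and set $W_{t+1,i}=W_{t,i}\,(1+\eta_i\,g_{t,i})$ for every expert $i$
\EndFor
\end{algorithmic}
\end{algorithm}

\xhdr{The analysis of \boxm{}.} For a box $B$, let $V_B=\sum_{t\in G}|g_t(B)|$. The \emph{value} of a schedule is its reward on the clean rounds, minus a learning cost for each box:
\[
\val(\cB)=\sum_{B\in\cB}\Big(\sum_{t\in G}g_t(B)-5\sqrt{\lambda V_B}-8\lambda\Big).
\]

\begin{lemma}[Regret against a Schedule]
\label{lem:schedule}
For every realization with at most $C$ corrupted rounds and every schedule $\cB$,
\[
\sum_{t=1}^Tg_t(a_t)\ge\val(\cB)-5C-1 .
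\]
\end{lemma}
\begin{proof}
Choose a learning rate $\eta_B$ for each $B\in\cB$, and let $\bar w$ be the indicator vector of the experts $(B,\eta_B)$. In every round, $a_t^{\bar w}$ is the indicator of a no-trade region, so $\bar w\in\cK_T$. A potential argument, given as Lemma~\ref{lem:potential} in Appendix~\ref{app:update}, yields
\[
\sum_{t=1}^Tg_t(a_t)\ge\sum_{B\in\cB}\Big(\sum_{t=1}^T\big(g_t(B)-\eta_B\,g_t(B)^2\big)-\frac{\lambda}{\eta_B}\Big)-1 .
\]
The living rectangles are disjoint, so $\sum_B|g_t(B)|\le3$ in every round. Since $\eta_B|g_t(B)|\le\frac12$, a corrupted round contributes at least $-\frac92$ to the right-hand side. On the clean rounds, $\sum_{t\in G}g_t(B)^2\le2V_B$. It remains to choose $\eta_B$ so that
\[
2\eta_BV_B+\lambda/\eta_B\le5\sqrt{\lambda V_B}+8\lambda .
\]
If $V_B\le8\lambda$, take $\eta_B=\frac14$, which gives at most $8\lambda$. Otherwise $\eta^*=\sqrt{\lambda/(2V_B)}$ lies in $[\frac1{4n},\frac14]$, because $V_B\le2T$ and $\lambda\ge1$. Take the available rate in $(\eta^*/2,\eta^*]$, which gives at most $3\sqrt{2\lambda V_B}$.
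\end{proof}

To use this lemma with the tilings of Section~\ref{sec:grids}, we need to bound $V_B$. This quantity involves the gain from trade, about which Lemma~\ref{lem:rent} says nothing. We control it by stopping the chain at the right level.

\begin{lemma}[Chaining up to the Best Level]
\label{lem:chain}
Suppose that the adversary is $\rho$-smooth, possibly with corruptions, during a period $P$ of $\tau$ rounds. There is a random variable $\Delta$ with $\E[\Delta]=O(\Lambda_\rho(\tau)\log^{3/2}T)$ for which the following holds. For every realization and every no-trade region $N$, some schedule $\cB$ whose boxes are alive only in $P$ satisfies
\[
\val(\cB)\ge\sum_{t\in G\cap P}g_t(N)-\Delta .
\]
\end{lemma}
\begin{proof}
Let $m$ attain the minimum in $\Lambda=\Lambda_\rho(\tau)$. Comparing with $m=1$ shows that $m\le\tau$. Choose $H$ with $m\le2^H<2m$, so that $2^H\le n$. In this proof, $r$, $\gamma$ and $g$ applied to a sequence of sets denote sums over the clean rounds of $P$. For example, $g(N^h)=\sum_{t\in G\cap P}g_t(N_t^h)$.

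Let $k\in\{-1,0,\dots,H\}$ maximize $g(N^k)$. By Lemma~\ref{lem:rent} and $\gamma\ge0$,
\begin{equation}
\label{eq:bias}
g(N^k)\ge g(N^H)\ge g(N)-r(N\setminus N^H)\ge g(N)-E_H .
\end{equation}
For $0\le h\le k$, the choice of $k$ gives $g(N^k\setminus N^{h-1})\ge0$. This means that
\[
\gamma(N^k\setminus N^{h-1})\le r(N^k\setminus N^{h-1})\le r(N\setminus N^{h-1})\le E_{h-1}.
\]
The boxes $\cB_h$ of Lemma~\ref{lem:tiling} tile $N^h\setminus N^{h-1}$, which is contained in $N^k\setminus N^{h-1}$. Hence
\begin{equation}
\label{eq:variance}
\sum_{B\in\cB_h}V_B\le r(N^h\setminus N^{h-1})+\gamma(N^h\setminus N^{h-1})\le2E_{h-1}.
\end{equation}

Let $\cB=\cB_0\cup\dots\cup\cB_k$, which is empty if $k=-1$. In each round $t\in P$ its living rectangles partition $N_t^k$. So $\cB$ is a schedule, and its reward on the clean rounds is $g(N^k)$. By \eqref{eq:bias}, \eqref{eq:variance} and the Cauchy--Schwarz inequality within each level, $\val(\cB)\ge g(N)-\Delta$, where
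\[
\Delta=E_H+\sum_{h=0}^H\Big(5\sqrt{2\lambda\beta_hE_{h-1}}+8\lambda\beta_h\Big).
\]
This quantity does not depend on $N$.

It remains to bound its expectation. For $0\le j\le H$ we have $2^j\rho(2^{-j})\le2^H\rho(2^{-H})\le2m\rho(1/m)$. Lemma~\ref{lem:rent} then gives
\[
2^j\,\E[E_j]\le32m^2+20\,m\tau\rho(1/m)\le32\Lambda^2,\qquad\text{and}\qquad\E[E_H]\le16\Lambda .
\]
For $j=-1$ we have $2^{-1}E_{-1}=\tau\le m\tau\rho(1/m)\le\Lambda^2$. By Jensen's inequality, each square root in $\Delta$ has expectation $O(\sqrt\lambda\,\Lambda)$. Therefore $\E[\Delta]=O\big((H+1)\sqrt\lambda\,\Lambda+\lambda m\big)=O(\Lambda\log^{3/2}T)$.
\end{proof}

\begin{theorem}
\label{thm:main}
\boxm{} receives only $T$ as input and can be implemented in time polynomial in $T$. Against every $\rho$-smooth adversary with $C$ corruptions, whatever its base measure,
\[
R_T=O\big(\Lambda_\rho(T)\log^{3/2}T+C\big),
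\]
where the hidden constant is absolute. In particular, $R_T=O(\sqrt{T/\sigma}\,\log^{3/2}T)$ against every $\sigma$-smooth adversary.
\end{theorem}
\begin{proof}
The threshold $\xi_t$ is independent of $a_t$ and $v^t$, and the indicator of $\{a_t>\xi_t\}$ averages to $a_t$ over $\xi_t$. By Lemma~\ref{lem:linear} and linearity,
\[
\E[\prof_t(M^t)]=\E\big[g_t(a_t)-(b_t-s_t)_+\big].
\]
As noted in Section~\ref{sec:model}, some best mechanism in hindsight has the form $M(N^\star)$. Thus
\[
R_T=\E\Big[\sum_{t=1}^Tg_t(N^\star)-\sum_{t=1}^Tg_t(a_t)\Big].
\]
The corrupted rounds contribute at most $2C$ to the first sum. Apply Lemma~\ref{lem:chain} to $N^\star$ on the whole horizon, and then Lemma~\ref{lem:schedule} to the resulting schedule. Both apply to each realization, so it does not matter that $N^\star$ depends on the future. We obtain $R_T\le\E[\Delta]+7C+1$. The implementation is given in Appendix~\ref{app:time}; it adds at most $2$ to the regret.
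\end{proof}

\section{A Matching Lower Bound}
\label{sec:lower}

The hard instance hides a threshold on the seller's valuation, in the spirit of the adversarial lower bounds of \citet{ABDF24} and \citet{DDFS25}. As in the lower bounds for classification with an unknown base measure \citep{Bla25}, it remains smooth by revealing the atoms of $\mu$ slowly.

\begin{theorem}
\label{thm:lower}
Let $\rho$ be a tolerance function with $\rho(1/2)=1$. For every algorithm, even one that knows $\rho$, there is a $\rho$-smooth adversary for which $R_T\ge\Lambda_\rho(T)/72$. The adversary is oblivious, its valuations are independent across rounds, and the bound holds against a fixed mechanism. In particular, for $\sigma\le1/2$ the minimax regret is $\Omega(\min\{T,\sqrt{T/\sigma}\})$.
\end{theorem}
\begin{proof}
Let $K$ be the largest integer in $\{1,\dots,T\}$ with $K\le T\rho(\frac1{2K})$; the value $1$ qualifies. We have $\Lambda_\rho(T)\le6K$. Indeed, if $K<T$, then taking $m=2(K+1)$ gives $\Lambda_\rho(T)\le3(K+1)$. If $K=T$, take $m=1$.

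Let $\delta=1/(100T)$, and let $z_1,\dots,z_K$ be independent uniform signs. Define
\[
x_1=\delta/2,\qquad x_{j+1}=x_j+z_j\,\delta\,2^{-j-1},\qquad\theta=x_{K+1}.
\]
These numbers lie in $(0,\delta)$, and $\theta-x_j$ has sign $z_j$ for $j\le K$. Set $y_j=1/2$ if $z_j=1$, and $y_j=1$ otherwise. Let $u_j=(x_j,y_j)$ and $u_0=(1,0)$. The base measure $\mu$ puts mass $1/2$ on $u_0$ and mass $1/(2K)$ on each of $u_1,\dots,u_K$.

There are $K$ phases of $\lfloor T/K\rfloor$ rounds each. In each round of phase $j$, independently, the valuation is $u_j$ with probability $\pi=\rho(\frac1{2K})$, and $u_0$ otherwise. Any leftover rounds use $u_0$. For every choice of signs, this adversary is $\rho$-smooth. If $u_0\in S$, then $\rho(\mu(S))=1$. Otherwise $S$ has positive probability only if it contains the current $u_j$, and then its probability is $\pi\le\rho(\mu(S))$.

Let $M^\star$ have allocation region $([0,\theta]\times[\frac12,1])\cup([0,\delta]\times\{1\})$. It earns at least $y_j-\delta$ at $u_j$, and $0$ at $u_0$. No mechanism earns more than $y_j$ at $u_j$, or more than $0$ at $u_0$. So the regret against $M^\star$ is at least $-\delta$ in every round.

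Condition on the set of rounds in which the valuation is not $u_0$; this set is independent of the signs. Consider the first such round of phase $j$, if there is one. The sign $z_j$ is independent of the pair formed by $x_j$ and the learner's mechanism, and this pair determines the price offered to the buyer. Any price collects at most $1/2$ in expectation from a buyer whose valuation is uniform on $\{1/2,1\}$. Meanwhile $M^\star$ earns at least $3/4-\delta$ in expectation. The expected regret in this round is thus at least $1/4-\delta$.

Since $\pi\ge K/T$, we have $\pi\lfloor T/K\rfloor\ge1/2$. Each phase therefore contains such a round with probability at least $1-e^{-1/2}$. Averaged over the signs, the expected regret is at least
\[
(1-e^{-1/2})\,\frac K4-\frac1{100}\ge\frac K{12}\ge\frac{\Lambda_\rho(T)}{72}.
\]
Some fixed choice of signs achieves this bound.
\end{proof}

For $\sigma>1/2$, the $\Omega(\sqrt T)$ lower bound for i.i.d.\ valuations \citep[Theorem 5]{DDFS25} applies, because i.i.d.\ sequences are $1$-smooth. Theorem~\ref{thm:main} is therefore tight up to $\log^{3/2}T$ for all $\sigma\ge1/T$, and for smaller $\sigma$ the regret is linear. As a further example, $\rho(x)=\min\{1,(2x)^\alpha\}$ with $\alpha\in(0,1]$ has minimax regret $\tilde\Theta(T^{1/(1+\alpha)})$.

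\section{Changing Markets, Random Order and Joint Ads}

Since boxes may start at any time, \boxm{} also adapts to changes in the base measure and in the benchmark, without being told when they occur.

\begin{corollary}[Changing markets]
\label{cor:switch}
Fix a partition of the rounds into periods $P_1,\dots,P_\ell$. Suppose that, conditionally on the history before $P_j$, the adversary is $\rho_j$-smooth during $P_j$, with a base measure that may depend on that history. If there are at most $C$ corruptions in total, then \boxm{} satisfies
\[
\E\Big[\sum_{j=1}^\ell\max_{M\in\cM}\sum_{t\in P_j}\prof_t(M)-\sum_{t=1}^T\prof_t(M^t)\Big]=O\Big(\log^{3/2}T\sum_{j=1}^\ell\Lambda_{\rho_j}(|P_j|)+C\Big).
\]
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:chain} in each period, conditionally on the preceding history, to the best no-trade region of that period. The resulting schedules are alive at disjoint times, so their union is a schedule whose value is the sum of their values. Conclude with Lemma~\ref{lem:schedule}, as in Theorem~\ref{thm:main}.
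\end{proof}

\begin{corollary}[Random order]
\label{cor:random}
If an arbitrary multiset of $T$ valuation pairs arrives in uniformly random order, then \boxm{} has regret $O(\sqrt T\log^{3/2}T)$.
\end{corollary}
\begin{proof}
Define the periods so that one that starts with $\nu$ pairs remaining lasts $\lceil\nu/2\rceil$ rounds. In each of its rounds, the valuation is uniform over at least $\nu/2$ of those pairs. It is therefore $\frac12$-smooth with respect to their empirical distribution. The number of remaining pairs at least halves from one period to the next, so $\sum_j\sqrt{|P_j|}=O(\sqrt T)$. Now apply Corollary~\ref{cor:switch}.
\end{proof}

\xhdr{Joint ads.} In this problem two buyers, with valuations in $[0,1]$, are served together or not at all \citep{ABDF24}. The allocation region is upward closed in both coordinates. When the buyers are served, each pays the infimum of the own bids that would keep them served. The objective is the sum of the two payments. Smoothness and regret are defined as before.

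\begin{corollary}[Joint ads]
\label{cor:ads}
The guarantees of Theorem~\ref{thm:main} and of Corollaries~\ref{cor:switch} and~\ref{cor:random} are achievable for joint ads, and the lower bound of Theorem~\ref{thm:lower} holds for joint ads.
\end{corollary}
\begin{proof}
For the upper bounds we use the reduction of \citet{DDFS26}. Let $\psi(x,y)=(\frac{1-x}2,\frac{1+y}2)$. Feed $\psi(v^t)$ to \boxm{}, and play $\psi^{-1}(A)$ when it proposes the allocation region $A$. The transformed adversary is $\rho$-smooth with respect to the image of $\mu$. If $A$ trades at $\psi(v)$ with payments $p$ and $q$, then $\psi^{-1}(A)$ earns $(1-2p)_++(2q-1)_+\ge2(q-p)$ at $v$. Otherwise both earn zero. For a joint ads region $A'$, the region $A=\psi(A')$ is monotone and has $p\le\frac12\le q$, so equality holds. The regret for joint ads is thus at most twice that of \boxm{}, on every sequence.

For the lower bound, repeat the proof of Theorem~\ref{thm:lower} with $u_j=(\delta-x_j,y_j)$, with $u_0=(0,0)$, and with the benchmark region $([\delta-\theta,1]\times[\frac12,1])\cup([0,1]\times\{1\})$. The benchmark earns at least $y_j$ at $u_j$, and the learner collects at most $\delta$ from the first buyer. The per-round bounds $-\delta$ and $1/4-\delta$ are therefore unchanged.
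\end{proof}

\section{Conclusion and Future Directions}

A broker can compete with the best truthful mechanism against a smooth adversary while knowing nothing about the base measure. The minimax regret is $\tilde\Theta(\min\{T,\sqrt{T/\sigma}\})$, and a single polynomial-time algorithm attains it for all $\sigma$. Two gaps remain. Our upper and lower bounds differ by a factor $\log^{3/2}T$. Moreover, \boxm{} solves a convex program with $\tilde O(T^6)$ variables in each round, which is far from practical. The analysis uses only $O(\sqrt{T/\sigma})$ boxes, so it may be possible to maintain a much smaller list online.

\appendix

\section{The Entropic Update}
\label{app:update}

Here we prove the inequality used in Lemma~\ref{lem:schedule}. It is a variant of the second-order bounds of \citet{CMS07} and \citet{CLW21}, for feasible sets that shrink over time.

\begin{lemma}
\label{lem:potential}
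For every sequence of valuations and every $\bar w\in\cK_T\cap\{0,1\}^D$,
\[
\sum_{t=1}^Tg_t(a_t)\ge\sum_{i:\,\bar w_i=1}\Big(\sum_{t=1}^T\big(g_{t,i}-\eta_i\,g_{t,i}^2\big)-\frac\lambda{\eta_i}\Big)-1 .
\]
\end{lemma}
\begin{proof}
We use the inequality $x(1+\ln(c/x))\le c$, valid for $x\ge0$ and $c>0$. We first show that
\begin{equation}
\label{eq:step}
\Psi_{t+1}(w)\le\Psi_t(w^t)+g_t(a_t)\qquad\text{for all }w\in\cK_t .
\end{equation}
Discard the coordinates that vanish on all of $\cK_t$, as they contribute to neither side. By convexity, some point of $\cK_t$ is positive in all remaining coordinates. So is $w^t$: otherwise the derivative of $\Psi_t$ at $w^t$ in the direction of that point would be $+\infty$. First-order optimality then reads
\[
\sum_i\frac{w_i-w_i^t}{\eta_i}\ln\frac{W_{t,i}}{w_i^t}\le0 .
\]
Consequently,
\begin{align*}
\Psi_{t+1}(w)&=\sum_i\frac{w_i}{\eta_i}\ln\frac{W_{t,i}}{w_i^t}+\sum_i\frac{w_i}{\eta_i}\Big(1+\ln\frac{w_i^t(1+\eta_ig_{t,i})}{w_i}\Big)\\
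&\le\sum_i\frac{w_i^t}{\eta_i}\ln\frac{W_{t,i}}{w_i^t}+\sum_i\frac{w_i^t(1+\eta_ig_{t,i})}{\eta_i}
=\Psi_t(w^t)+\sum_iw_i^t\,g_{t,i},
\end{align*}
which is \eqref{eq:step}.

Apply \eqref{eq:step} with $w=w^{t+1}\in\cK_{t+1}\subseteq\cK_t$ for $t<T$, and with $w=\bar w$ for $t=T$. Since $\Psi_1(w^1)\le\sum_iW_{1,i}/\eta_i=1$, we get $\Psi_{T+1}(\bar w)\le1+\sum_tg_t(a_t)$. On the other hand,
\[
\Psi_{T+1}(\bar w)\ge\sum_{i:\,\bar w_i=1}\frac1{\eta_i}\Big(\ln\frac{\eta_i}D+\sum_{t=1}^T\ln(1+\eta_ig_{t,i})\Big).
\]
The lemma follows from $\ln(\eta_i/D)\ge-\lambda$ and from $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$.
\end{proof}

\section{Running Time}
\label{app:time}

We assume that valuations can be compared at unit cost and read to any desired number of bits. The only nontrivial step of \boxm{} is the maximization of $\Psi_t$ over $\cK_t$.

The label values available before round $t$ cut the square into a grid of $O(T^2)$ pieces. Each $a_u^w$ with $u\le t$ is constant on each piece, where it equals a sum of coordinates of $w$. It suffices to bound these sums and to compare them on adjacent pieces. Thus $\cK_t$ is described by $O(T^3+D)$ explicit inequalities with coefficients in $\{0,\pm1\}$.

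Since $|\ln W_{t,i}|\le\lambda+T$, the concave function $\Psi_t$ is bounded in absolute value on $[0,1]^D$ by a polynomial in $T$. It can be evaluated to any precision in time polynomial in $T$ and the number of bits. The ellipsoid method \citep{GLS88}, run in the affine hull of the rational polytope $\cK_t$, therefore returns a rational $\hat w\in\cK_t$ with $\Psi_t(\hat w)\ge\Psi_t(w^t)-\varepsilon$ in time polynomial in $T$ and $\log(1/\varepsilon)$.

The function $\Psi_t$ is separable, and its second derivative in coordinate $i$ is $-1/(\eta_iw_i)\le-4$. By strong concavity, $2\|\hat w-w^t\|_2^2\le\varepsilon$. Taking $\varepsilon=1/(DT^2)$ gives $\|\hat w-w^t\|_1\le1/T$. Using $\hat w$ in place of $w^t$ still produces a DSIC and IR mechanism, and it changes the expected profit of the round by at most $2/T$. These errors do not propagate, because $W_{t,i}$ and $\cK_t$ are functions of the past valuations alone, and Lemma~\ref{lem:schedule} holds for every sequence of valuations. The regret thus increases by at most $2$.

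\end{document}
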